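# Linear Regions of Mean-Zero ReLU Networks: A Square-Root Law and the Exponent 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanin and Rolnick bounded the average number of linear regions of a ReLU network along a unit segment by the product of the number of neurons, their mean gradient, and the density of their biases. For symmetric weights of variance 2/fan-in, the count is therefore at most linear in the number of neurons. We determine how much of this survives when the weights are only independent and of mean zero. We prove that the dependence on gradient and bias density improves to its square root, in every codimension. At variance 2/fan-in, a network with $d$ inputs, $L$ hidden layers and $N$ neurons thus has on average $O((N2^{L/4})^d)$ regions in the unit cube. The exponent $1/4$ is optimal: we construct mean-zero initializations of bounded width that come arbitrarily close to it. Exponential growth can occur even when all weights are drawn from a single distribution.

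## 1. Introduction

A ReLU network computes a piecewise linear function, and the number of pieces can be exponential in the depth (Montúfar et al., 2014; Telgarsky, 2015). Hanin & Rolnick (2019a), henceforth HR, showed that random networks are usually far simpler. Suppose the biases have densities at most $C_{\rm bias}$ and the $N$ neurons have mean gradient at most $C_{\rm grad}$. Then a segment $I$ crosses on average at most
$$N\cdot |I|\,C_{\rm grad}C_{\rm bias}\tag{1}$$
region boundaries. At the initialization of He et al. (2015), $C_{\rm grad}$ does not grow with depth.

This leaves two questions. First, the proof of (1) uses only the randomness of the biases. Does the randomness of the weights give a better bound? Second, which initializations obey the linear law? HR's informal Theorem 1 names independent "zero-centered" weights of variance 2/fan-in, whereas their formal Corollary 4 assumes a *symmetric* distribution. Is mean zero enough?

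**Our Contributions.** We answer both questions.

- For independent mean-zero weights, the factor $|I|C_{\rm grad}C_{\rm bias}$ in (1) can be replaced by its square root. The same improvement holds for boundary volumes of every codimension, the number of regions in a cube, and the distance to the nearest boundary (Theorem 3, Corollary 4).
- At variance 2/fan-in, this bounds the growth of the number of regions by a factor $2^{1/4}$ per layer and input dimension. We construct initializations that attain this rate, both in expectation and with probability bounded away from zero (Theorem 5). The square root therefore cannot be improved.
- With every weight drawn from one mean-zero distribution and rescaled to variance 2/fan-in, the expected count can still be exponential (Theorem 6). So "symmetric" cannot be weakened to "mean zero" in HR's Corollary 4.

We explain the ideas in §2, discuss earlier work in §3, and give precise statements in §4. The proofs are in Appendices A–E.

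## 2. Informal Overview of Results

### 2.1 Number of Regions in 1D

**Theorem 1** (informal). *A ReLU network with $L$ hidden layers, independent mean-zero weights of variance 2/fan-in, and standard Gaussian biases has on average $O(N2^{L/4})$ linear regions in $[0,1]$. For every $\varepsilon>0$, some such networks of bounded width have on average $\Omega(2^{(1/4-\varepsilon)L})$ regions.*

The upper bound comes from a cancellation. Let $Z=\mathrm{ReLU}(z-b_z)$ be the output of a neuron. Its slope jumps up by $|z'|$ wherever $z=b_z$. It may also jump where an earlier neuron $y$ switches. At such a point $y$ outputs zero, so the weights leaving $y$ affect no value in the network. They affect only the size of the jump, which is linear in them. Inherited jumps therefore have mean zero, and
$$\mathbb E\sum_{x\in[0,1]:\,z(x)=b_z}|z'(x)|=\mathbb E\,[Z'(1)-Z'(0)]\le 2C_{\rm grad}.$$
Averaging over $b_z$ shows that the same sum with $1/|z'|$ in place of $|z'|$ has mean at most $C_{\rm bias}$. By Cauchy–Schwarz, $z$ switches at most $\sqrt{2C_{\rm grad}C_{\rm bias}}$ times on average. Variance 2/fan-in gives $C_{\rm grad}\le 2^{L/2}$.

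The lower bound alternates two devices. An *amplifier* uses rare positive weights to pass the signal along a critical branching process. Every neuron carrying the signal stays on, so $D$ layers multiply the signal by about $2^{D/2}$. A two-layer *fold* then creates $m$ oscillations while shrinking the signal by about $m^{-2}$. Taking $m\approx 2^{D/4}$ keeps the signal above the noise from the biases, so the pair can be repeated indefinitely.

### 2.2 Higher-Dimensional Regions

**Theorem 2** (informal). *With $d$ inputs, the codimension-$k$ part of the region boundary in the unit cube has mean volume $O((N2^{L/4})^k)$, and the mean number of regions is $O((N2^{L/4})^d)$. The exponent $1/4$ is optimal for every $d$.*

Here slopes are replaced by Jacobian determinants. Switching one neuron changes a Jacobian by a matrix of rank one, so the jumps of determinants also have mean zero. This lets us integrate by parts $k$ times.

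## 3. Related Work

Earlier work bears on three aspects of this paper: (i) average region counts; (ii) networks with many regions; and (iii) our methods.

On (i), Hanin & Rolnick (2019b) extended (1) to region counts in any dimension. We use their method of counting cells by vertices, as well as HR's use of the co-area formula. Tseran & Montúfar (2021) and Goujon et al. (2024) obtained bounds of the type (1) for other activations. For centered Gaussian parameters, Kogan et al. (2025) and Özkan & Hirsch (2026b) found the leading asymptotics at fixed depth. Their formulas are more precise than our bound in that case, but they rely on Gaussianity.

On (ii), repeated folding goes back to Montúfar et al. (2014) and Telgarsky (2015). Raghu et al. (2017) studied exponential growth in random networks of large weight variance. Milkert et al. (2023) and Özkan & Hirsch (2026a) obtain exponentially many regions by composing random tent maps, whose parameters are dependent and not centered. We know of no earlier example with independent mean-zero weights of variance 2/fan-in, and of no earlier square-root bound.

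On (iii), our Proposition 8 is an averaged form of the balancing condition of tropical geometry (see Lagerberg, 2012). The induction in Proposition 9 is modeled on the inequality of Chern, Levine & Nirenberg (1969). The fixed-point argument in §D.4 follows the method of covering relations (Zgliczyński & Gidea, 2004). Appendix E uses weights of negative mean to decorrelate inputs, a mechanism familiar from inhibitory networks (Kadmon & Sompolinsky, 2015).

## 4. Formal Statement of Results

Let $\mathcal N$ be a fully connected ReLU network with $d$ inputs, $L$ hidden layers, $N$ hidden neurons, and one linear output. A hidden neuron $z$ has weighted input $z(x)$, bias $b_z$, and output $Z(x)=\max\{0,z(x)-b_z\}$. Put $S_z=\{x:z(x)=b_z\}$. For an axis-parallel cube $K$, define
$$V_k(K)=\sum_{\{z_1,\dots,z_k\}}\mathrm{vol}_{d-k}(S_{z_1}\cap\dots\cap S_{z_k}\cap K),$$
where the sum is over sets of $k$ distinct neurons. The set $\mathcal B_{\mathcal N}$ where $\nabla\mathcal N$ is discontinuous lies in $\bigcup_zS_z$, and $V_k$ bounds the volume of the codimension-$k$ part studied by HR.

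A *cell* is a nonempty set defined by prescribing a nonzero sign for every $z-b_z$. It is an open convex polyhedron. Let $R(K)$ be the number of cells meeting $K$, and let $R_*(K)$ be the number of distinct affine functions that $\mathcal N$ computes on them. The number of linear regions lies between $R_*$ and $R$. We bound $R$ from above and $R_*$ from below.

We use two assumptions.

- **M1:** All weights and biases are independent. Each weight has mean zero and finite variance. Each bias has a density bounded by $C_{\rm bias}$.
- **M2:** Each weight has variance at most 2/fan-in.

Write $\|J_{z_1,\dots,z_k}\|=\|\nabla z_1\wedge\dots\wedge\nabla z_k\|$.

**Theorem 3.** *Assume M1 and fix $1\le k\le d$. Suppose that*
$$\mathbb E\,\|J_{z_1,\dots,z_j}(x)\|^2\le C_{\rm grad}^{2j}\tag{2}$$
*for all $x$, all $j\le k$, and all distinct neurons $z_1,\dots,z_j$. Let $K$ have side $r$, and put $\kappa=rC_{\rm grad}C_{\rm bias}$. Then, with $C_d$ depending only on $d$,*
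$$\mathbb E\,V_k(K)\le C_d\binom Nk r^{d-k}\kappa^{k/2}.$$

HR's bound has $\kappa^k$ in place of $\kappa^{k/2}$. By Hölder's inequality, (2) follows from a bound on $\mathbb E\|\nabla z\|^{2k}$, the moment used in their Corollary 4.

**Corollary 4.** *Assume M1, and assume (2) with $k=d$. For $x$ uniform in $K$,*
$$\mathbb E\,R(K)\le C_d(1+N\sqrt\kappa)^d,\qquad \mathbb E\,\mathrm{distance}(x,\mathcal B_{\mathcal N})\ge \frac{r}{C_d(1+N\sqrt\kappa)}.$$
*Under M1 and M2, (2) holds with $C_{\rm grad}=2^{L/2}$.*

In the next two theorems all parameters are independent. Every weight has a density, mean zero, and variance exactly 2/fan-in.

**Theorem 5.** *Fix $d\ge1$ and $\sigma_1>0$, and let $K=[0,1]^d$. Let the biases be $N(0,\sigma_1^2)$ in the first layer and $N(0,\sigma^2)$ in the others. The choice $\sigma=\sigma_1$ is allowed.*

*(a) For all $\varepsilon,\sigma>0$ there are $n,c>0$ such that, for every $L$, some network with $L$ hidden layers of width at most $n$ satisfies*
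$$\mathbb E\,R_*(K)\ge c\,2^{(1/4-\varepsilon)dL}.$$

*(b) For every $\sigma>0$ there is $c>0$ such that, for every large $L$, some network with $L$ hidden layers and $N\le 2^{O(L^{1/4})}$ satisfies*
$$\mathbb P\Big(R_*(K)\ge 2^{dL/4-O(L^{3/4}\log L)}\Big)\ge c.$$
*For any $\delta>0$, one may take $c=1-\delta$ when $\sigma\le\sigma_0(d,\sigma_1,\delta)$.*

Together with inequality (4) below, part (a) shows that the exponent $k/2$ in Theorem 3 cannot be lowered when $k=d$. Adding unused inputs gives the same conclusion for $k<d$.

**Theorem 6.** *Let $d=1$ and let the biases be $N(0,\sigma^2)$ with $\sigma>0$. There are a distribution $\mu$ of mean $0$ and variance $1$, a periodic sequence of widths, and $c>0$ with the following property. If every weight is drawn from $\mu$ and multiplied by $\sqrt{2/\text{fan-in}}$, then $\mathbb E\,R_*([0,1])\ge ce^{cL}$ for all $L$ in an infinite arithmetic progression.*

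## 5. Conclusions and Further Work

Mean-zero weights make inherited kinks cancel on average, which replaces HR's bound per neuron by its square root. They do not keep the number of regions polynomial. At variance 2/fan-in, the extremal growth rate is exactly $2^{1/4}$ per layer and input dimension.

Our examples use strongly skewed distributions and unequal widths. They do not contradict HR's formal results, and they say nothing about trained networks. The rate in Theorem 6 is small and is proved only in expectation. We leave open the optimal rate for identically distributed weights.

## References

- Chern, S. S., Levine, H., and Nirenberg, L. Intrinsic norms on a complex manifold. In *Global Analysis*, 1969.
- Goujon, A., Etemadi, A., and Unser, M. On the number of regions of piecewise linear neural networks. 2024. arXiv:2206.08615.
- Hanin, B. and Rolnick, D. Complexity of linear regions in deep networks. *ICML*, 2019a.
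- Hanin, B. and Rolnick, D. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019b.
- He, K., Zhang, X., Ren, S., and Sun, J. Delving deep into rectifiers. *ICCV*, 2015.
- Kadmon, J. and Sompolinsky, H. Transition to chaos in random neuronal networks. *Phys. Rev. X*, 2015.
- Kogan, J., Jananthan, H., and Kepner, J. Complexity of one-dimensional ReLU DNNs. 2025. arXiv:2512.08091.
- Lagerberg, A. Super currents and tropical geometry. *Math. Z.*, 2012.
- Milkert, M., Hyde, D., and Laine, F. Compelling ReLU networks to exhibit exponentially many linear regions at initialization and during training. 2023. arXiv:2311.18022.
- Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- Özkan, R. and Hirsch, C. Local large deviations for linear-region growth in random piecewise-linear networks. 2026a. arXiv:2607.07014.
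- Özkan, R. and Hirsch, C. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. 2026b. arXiv:2609.32695.
- Raghu, M., Poole, B., Kleinberg, J., Ganguli, S., and Sohl-Dickstein, J. On the expressive power of deep neural networks. *ICML*, 2017.
- Telgarsky, M. Representation benefits of deep feedforward networks. 2015. arXiv:1509.08101.
- Tseran, H. and Montúfar, G. On the expected complexity of maxout networks. *NeurIPS*, 2021.
- Zgliczyński, P. and Gidea, M. Covering relations for multidimensional dynamical systems. *J. Differential Equations*, 2004.

## A. Outline of Proof of Theorem 3

We assume M1 in Appendices A–C. The first step separates a set of neurons from their own biases.

**Lemma 7.** *Let $\mathbf z=(z_1,\dots,z_k)$ be distinct neurons with biases $\mathbf b$. Let $\hat{\mathbf z}$ be their weighted inputs after all weights leaving them are set to zero. Then $\hat{\mathbf z}$ is independent of $\mathbf b$, and*
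$$\{\mathbf z-\mathbf b=t\}=\{\hat{\mathbf z}-\mathbf b=t\}\qquad\text{for all }t\in(-\infty,0]^k.$$
*For a fixed affine subspace $F$, almost surely $F\cap S_{z_1}\cap\dots\cap S_{z_k}$ has dimension at most $\dim F-k$, and is empty if $k>\dim F$.*

A *node* is a hidden neuron or a coordinate function $x_j$. For a list $f=(f_1,\dots,f_d)$ of nodes, put $\Delta_f=\det(\nabla f_1,\dots,\nabla f_d)$. With $x_K$ the center of $K$, let
$$\chi(x)=\exp\Big(-\sqrt{1+|x-x_K|^2/r^2}\Big).$$
Then $|\partial_j\chi|\le\chi/r$, $\int\chi\le C_dr^d$, and $\chi\ge1/C_d$ on $K$. The second step says that, on average, we may integrate by parts as if $\Delta_f$ had no jumps.

**Proposition 8.** *Let $\Phi(x)=\chi(x)\prod_z\varphi_z(z(x)-b_z)$, where each $\varphi_z$ is a fixed bounded $C^1$ function with bounded derivative. For every list $f$,*
$$\mathbb E\int_{\mathbb R^d}\det(\nabla\Phi,\nabla f_2,\dots,\nabla f_d)\,\Delta_f\,dx=0.$$

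The third step iterates this identity. The resulting bound does not depend on how concentrated $\rho$ is.

**Proposition 9.** *Assume (2). For distinct neurons $z_1,\dots,z_k$ and any smooth, compactly supported probability density $\rho$,*
$$\mathbb E\int_K\|J_{z_1,\dots,z_k}\|^2\prod_{i=1}^k\rho(z_i-b_{z_i})\,dx\le C_d\,r^{d-k}C_{\rm grad}^k.$$

The theorem then follows from Cauchy–Schwarz and the co-area formula.

## B. Proof of Theorem 3

### B.1 Proof of Lemma 7

The map $\hat{\mathbf z}$ does not involve $\mathbf b$. Suppose that all of $z_1,\dots,z_k$ output zero at $x$ in one of the two networks. By induction on layers, the two networks have the same values at $x$. This proves the equality of sets.

On $F$, the map $\hat{\mathbf z}$ has finitely many affine pieces. Those of rank less than $k$ have null image, which $\mathbf b$ almost surely avoids. The others have fibers of dimension at most $\dim F-k$. ∎

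### B.2 Proof of Proposition 8

*Integrability.* Freeze an on/off pattern of the neurons. Changing one weight, leaving a node $y$, changes every gradient by a multiple of $\nabla y$ that is proportional to the change. This is a rank-one update, so each frozen determinant $\Delta_g$ is a polynomial of degree at most one in each weight. By independence it is square integrable.

Let $\Delta_*\in L^2$ be the maximum of these finitely many determinants in absolute value. By the chain rule, the integrand is at most $C\chi\Delta_*^2$, where $C$ is not random.

*Integration by parts.* On a cell, the vector field $X$ defined by
$$X\cdot\nu=\Phi\det(\nu,\nabla f_2,\dots,\nabla f_d)\qquad(\nu\in\mathbb R^d)$$
has divergence $\det(\nabla\Phi,\nabla f_2,\dots,\nabla f_d)$. When $\nu$ is normal to a facet, $X\cdot\nu$ involves only tangential derivatives of the continuous functions $f_i$. It therefore has the same value on both sides of the facet.

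By Lemma 7, almost every point of a facet lies on exactly one $S_y$, and $\nabla y\ne0$ there. The divergence theorem applies on each cell, since $\chi$ decays exponentially. It expresses our integral as $-\sum_yT_y$, where
$$T_y=\int_{S_y}\Big(X\cdot\frac{\nabla y}{|\nabla y|}\Big)\big(\Delta_f^{\rm on}-\Delta_f^{\rm off}\big)\,d\mathrm{vol}_{d-1}$$
and the superscripts give the state of $y$. The set $S_y$ lies in at most $2^N$ hyperplanes, and the integrals of $\chi$ over hyperplanes are uniformly bounded. Hence $|T_y|\le C\Delta_*^2$, so $T_y$ is integrable.

*Cancellation.* Condition on all parameters except the vector $w$ of weights leaving $y$. The set $S_y$ does not depend on $w$. Since $y$ outputs zero on $S_y$, neither does the restriction of any node to $S_y$. Thus $X\cdot\nabla y/|\nabla y|$, the states of the other neurons, and the gradients $\nabla f_i^{\rm off}$ do not depend on $w$.

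Every path through $y$ to a later neuron uses exactly one weight in $w$. Hence
$$\nabla f_i^{\rm on}=\nabla f_i^{\rm off}+a_i(w)\nabla y$$
with $a_i$ linear. This update has rank one, so $\Delta_f^{\rm on}-\Delta_f^{\rm off}$ is linear in $w$. So is $T_y$, and $\mathbb E\,w=0$ gives $\mathbb E\,T_y=0$. ∎

### B.3 Proof of Proposition 9

Consider lists $f$ made of coordinate functions and $q$ distinct neurons among $z_1,\dots,z_k$. For a subset $A$ of those $q$ neurons, put
$$\rho_A=\prod_{z\in A}\rho(z-b_z),\qquad I(f,A)=\mathbb E\int\chi\,\rho_A\,\Delta_f^2\,dx.$$
We show by induction on $|A|$ that
$$I(f,A)\le\Big(\frac d{2r}\Big)^{|A|}C_{\rm grad}^{2q-|A|}\int\chi.\tag{3}$$
For $A=\emptyset$ this follows from (2), since coordinate functions have unit gradients.

Otherwise, reorder $f$ so that $f_1=z\in A$, and let $A'=A\setminus\{z\}$. Choose an antiderivative $\Psi$ of $\rho$ with $|\Psi|\le1/2$, and take $\Phi=\chi\,\Psi(z-b_z)\,\rho_{A'}$. The gradient of $\rho_{A'}$ lies in the span of $\nabla f_2,\dots,\nabla f_d$. With $f^j=(x_j,f_2,\dots,f_d)$, we therefore have
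$$\det(\nabla\Phi,\nabla f_2,\dots,\nabla f_d)=\chi\rho_A\Delta_f+\Psi(z-b_z)\,\rho_{A'}\sum_{j=1}^d\partial_j\chi\;\Delta_{f^j}.$$
Proposition 8 and Cauchy–Schwarz give
$$I(f,A)\le\frac1{2r}\sum_{j=1}^d\sqrt{I(f,A')\,I(f^j,A')}.$$
The list $f^j$ contains $q-1$ neurons, so the inductive hypothesis yields (3).

By Cauchy–Binet, $\|J_{z_1,\dots,z_k}\|^2$ is the sum of $\Delta_f^2$ over the $\binom dk$ ways to complete $z_1,\dots,z_k$ by a set of coordinates. Now apply (3) with $q=|A|=k$. ∎

### B.4 Completing the Proof

Take $\rho$ supported in $[-1,0]$. Put $\rho_\varepsilon(t)=\rho(t/\varepsilon)/\varepsilon$ and $\Pi_\varepsilon=\prod_i\rho_\varepsilon(z_i-b_{z_i})$. Integrating out the $b_{z_i}$ in decreasing order of layer gives $\mathbb E\,\Pi_\varepsilon(x)\le C_{\rm bias}^k$. By Cauchy–Schwarz and Proposition 9,
$$\mathbb E\int_K\|J_{z_1,\dots,z_k}\|\,\Pi_\varepsilon\,dx\le\big(r^dC_{\rm bias}^k\cdot C_dr^{d-k}C_{\rm grad}^k\big)^{1/2}=C_d^{1/2}r^{d-k}\kappa^{k/2}.$$

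Let $\beta_i$ be the density of $b_{z_i}$, and let $v(t)=\mathbb E\,\mathrm{vol}_{d-k}(\{\hat{\mathbf z}=t\}\cap K)$. By the co-area formula and Lemma 7, the left side equals
$$\int_{\mathbb R^k} v(t)\prod_i(\beta_i*\rho_\varepsilon)(t_i)\,dt.$$
As $\varepsilon\to0$, $\beta_i*\rho_\varepsilon\to\beta_i$ almost everywhere. Fatou's lemma gives the same bound for
$$\int v(t)\prod_i\beta_i(t_i)\,dt=\mathbb E\,\mathrm{vol}_{d-k}(S_{z_1}\cap\dots\cap S_{z_k}\cap K).$$
Summing over sets of neurons proves the theorem. ∎

## C. Proof of Corollary 4

*Regions.* The closure of each cell meeting $K$ intersects $K$ in a polytope. Choose a vertex of it. If the vertex lies in the relative interior of a $k$-dimensional face $F$ of $K$, it lies on at least $k$ of the sets $S_z$. By Lemma 7 it lies on exactly $k$, so it belongs to the closures of at most $2^k$ cells. Hence
$$R(K)\le 2^d+\sum_{k=1}^d2^k\sum_{\dim F=k}V_k(F),\tag{4}$$
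where $V_k(F)$ refers to the network restricted to the affine hull of $F$.

Appendix B applies unchanged when some inputs are held constant, and restriction does not increase $\|J\|$. Thus $\mathbb E\,V_k(F)\le C_d(N\sqrt\kappa)^k$, which gives the first bound.

*Distance.* In a convex polytope, the points within $\varepsilon$ of the boundary have volume at most $\varepsilon$ times the surface area. Our polytopes have total surface area at most $2V_1(K)+2dr^{d-1}$. Therefore
$$\mathbb P\big(\mathrm{distance}(x,\mathcal B_{\mathcal N})\le\varepsilon\big)\le C_d\,\varepsilon(1+N\sqrt\kappa)/r.$$
Choosing $\varepsilon$ to make the right side $1/2$ gives the second bound.

*Gradients.* Let $\ell(y)$ be the layer of the node $y$, with inputs in layer $0$. We claim that under M2,
$$\mathbb E\|\nabla f_1\wedge\dots\wedge\nabla f_j\|^2\le2^{\ell(f_1)+\dots+\ell(f_j)}$$
for any nodes, at any fixed $x$. This is clear if a node is repeated or if all the nodes are inputs.

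Otherwise, let $f_1$ have the largest layer, and put $\eta=\nabla f_2\wedge\dots\wedge\nabla f_j$. The weights $w_y$ entering $f_1$ are independent of $\eta$ and of the preceding layers. They have mean zero, and a ReLU multiplies a gradient by $0$ or $1$. Hence
$$\mathbb E\|\nabla f_1\wedge\eta\|^2\le\sum_y\mathrm{Var}(w_y)\,\mathbb E\|\nabla y\wedge\eta\|^2.$$
Since $\sum_y\mathrm{Var}(w_y)\le2$, the claim follows by induction on the sum of the layers. ∎

## D. Proof of Theorem 5

In §§D.1–D.2, constants $c,C>0$ depend only on $d$. For $u=(u_0,\dots,u_d)$ with $u_0>0$, call $u_0$ the *scale* and write $[u]=(u_1,\dots,u_d)/u_0$. Put
$$Q=[1/2,2]^d,\qquad Q'=[1/4,9/4]^d.$$

A continuous map $T:\mathbb R^{d+1}\to\mathbb R^{d+1}$ *has $M$ branches above $\Lambda$* if there are continuous maps $\psi_1,\dots,\psi_M:Q'\to Q$ with disjoint images such that
$$u_0\ge\Lambda,\ \ [u]=\psi_\alpha(\theta)\quad\Longrightarrow\quad T(u)_0\ge2u_0,\ \ \big|[T(u)]-\theta\big|_\infty\le\tfrac14.\tag{5}$$

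**Proposition 10.** *For every large $D$ there is a block of $D+4$ ReLU layers, of widths at most $2^{CD}$, with the following property. With $N(0,\sigma^2)$ biases, it has at least $(2^{D/4}D^{-C})^d$ branches above $\sigma2^{CD^2}$ with probability $1-O(D^{-4})$. Its weights are independent and have densities, mean zero, and variance 2/fan-in.*

### D.1 Two Operations on Weights

*Imitation.* Take an $n'\times n$ matrix with independent entries in $[-1,1]$, possibly deterministic. Given $\eta\in(0,1)$, put
$$p=\frac{\eta}{nn'},\qquad\gamma=\sqrt{\frac pn}=\frac1n\sqrt{\frac\eta{n'}}.\tag{6}$$
Multiply each entry by an independent copy of $\gamma\zeta$, where $\zeta=1$ with probability $1-p$ and $\zeta=1-1/p$ otherwise. The new entries have mean zero and variance at most $1/n$. With probability at least $1-\eta$, the new matrix is exactly $\gamma$ times the old one.

*Smoothing.* Suppose $w$ has mean zero and variance at most 2/fan-in. Replace it by $(1-\tau)w+\xi$, where $\xi$ is an independent mixture of two centered Gaussians. Choose the mixture so that the total variance is exactly 2/fan-in and $\mathbb P(|\xi|>\tau)\le\tau$. The new weight has an everywhere positive density, and it tends to $w$ in probability as $\tau\to0$.

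### D.2 Proof of Proposition 10

We first build a block without biases, with variances at most 2/fan-in. Every imitation uses $\eta=D^{-4}$, and the input satisfies $[u]\in Q$.

**The amplifier.** Put $P=D^5$ and $n=D^{15}$. The first layer has width $n$. It imitates the matrix that copies each $u_i$ to $P$ neurons, which we mark with type $i$, and sends zero to the rest.

The next $D$ layers have width $n$ and weights $\sqrt2(B-1/n)$, with independent $B\sim\mathrm{Bernoulli}(1/n)$. Call $y$ a *parent* of $z$ if their edge has $B=1$. The children of a marked neuron inherit its mark.

Until some neuron has two marked parents, the population of each type is a Galton–Watson process with offspring law $\mathrm{Bin}(n,1/n)$. By Kolmogorov's inequality, such a process leaves $[P/2,2P]$ within $D$ generations with probability at most $4D/P$. While the populations stay in this range, the probability that any neuron has two marked parents is $O(Dn(P/n)^2)$. Both bounds are $O(D^{-4})$, and we exclude these events.

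Each neuron receives $\sqrt2$ times the difference between the sum of its parents and the average of the previous layer. By induction, unmarked neurons output zero. After $l$ steps, the $P_{i,l}$ neurons of type $i$ each output $\gamma2^{l/2}(u_i-\lambda_l(u))$, where
$$\lambda_0=0,\qquad\lambda_{l+1}=\lambda_l+\frac1n\sum_iP_{i,l}(u_i-\lambda_l).$$
The linear form $\lambda_l$ has nonnegative coefficients of sum $O(DP/n)=o(1)$. In particular all marked neurons are on, as the induction requires.

The next layer has width $d+1$. It imitates the matrix $(U_{aj}/2)$, where the $U_{aj}$ are independent and uniform on $[1,2]$. Put
$$H_{ai}=P^{-1}\sum_{j\text{ of type }i}U_{aj}\in[1/2,4],\qquad Au=H\big(u-\lambda_D(u)\mathbf 1\big).$$
By (6), the output is $v=sAu$ with $s\ge2^{D/2}D^{-C}$. We have $(Au)_0\ge cu_0$. Also $[v]\in Q$, since any two of the $U_{aj}$ differ by a factor of at most $2$.

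Given the marks, the entries of $H$ are independent, with densities at most $P$. So with probability $1-O(D^{-4})$, each row of $H$ is at distance at least $D^{-4}/P$ from the span of the others. Then $\|A^{-1}\|\le CD^9$, while $\|A\|\le C$. The projective map $\pi:[u]\mapsto[Au]$ is therefore injective on $Q$, and $\pi(Q)$ contains a cube of side $cD^{-9}$.

**The fold.** For an integer $m\ge D^{10}$, let $F(\theta)=5/4+\sin(m\theta)$, applied to vectors coordinatewise. Write $\theta=[v]$. For $t\in[0,2]$, a neuron
$$\mathrm{ReLU}\Big(\frac{\pm v_i\pm tv_0}{2\sqrt{d+1}}\Big)$$
with independent fair signs satisfies the variance bound. Its mean is $v_0\max(\theta_i,t)/(4\sqrt{d+1})$. For each $i=1,\dots,d$, take $m^8$ such neurons with $t=0$, another $m^8$ with $t=2$, and one for each $t=2j/m^8$, $1\le j\le m^8$.

Comparing second derivatives shows that every $f\in C^2[0,2]$ has the form
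$$f(\theta)=\alpha\max(\theta,0)+\beta\max(\theta,2)+\int_0^2f''(t)\max(\theta,t)\,dt,$$
with $|\alpha|,|\beta|\le C\|f\|_{C^2}$. Take $f=F$ and replace the integral by a Riemann sum. This gives a deterministic linear combination of our neurons, with coefficients $O(m^{-6})$, whose mean is $v_0(F(\theta_i)+O(m^{-5}))$. Taking $f=1$ gives a combination with mean $v_0$.

At $v_0=1$, the deviation $Y$ of one such combination from its mean is a sum of at most $3m^8$ independent centered functions of one variable. Their values and slopes are $O(m^{-6})$. Since $\sup|Y|\le|Y(1)|+\int|Y'|$, we get $\mathbb E\sup|Y|^2=O(m^{-4})$. So with probability $1-O(D^{-4})$, all $d+1$ combinations are uniformly within $v_0/50$ of $v_0(1,F(\theta))$.

The last layer imitates these combinations after dividing their coefficients by $Cm^{-6}$. Its fan-in is $3dm^8$. By (6), it multiplies the combinations by a common factor of at least $cD^{-2}m^{-2}$.

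**The block.** Take $m=\lfloor2^{D/4}D^{-C'}\rfloor$, with $C'$ large enough in terms of $d$. The composed map $T^\circ$ then satisfies
$$T^\circ(u)_0\ge4u_0,\qquad\big|[T^\circ(u)]-F(\pi[u])\big|_\infty\le1/8.\tag{7}$$
The set $\pi(Q)$ contains at least $(cmD^{-9})^d$ disjoint closed cubes that $F$ maps homeomorphically onto $Q'$. The inverses of these homeomorphisms, followed by $\pi^{-1}$, are the maps $\psi_\alpha$.

Now smooth the weights. By compactness and homogeneity, we can choose $\tau$ so small that the output changes uniformly by at most $u_0/200$, outside an event of probability $D^{-4}$.

Finally add the biases. With probability $1-O(D^{-4})$, all weights have size at most $3$ and all biases have size at most $\sigma2^{CD}$. The widths are at most $2^{CD}$, so the biases change the output by at most $\sigma2^{O(D^2)}$. This is at most $u_0/200$ above the stated threshold, and (5) follows from (7). ∎

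### D.3 The First Two Layers

We need a map $T_0:K\to\mathbb R^{d+1}$ and a continuous map $\psi_0:Q'\to K$ such that
$$T_0(\psi_0(\theta))_0\ge\Lambda,\qquad\big|[T_0(\psi_0(\theta))]-\theta\big|_\infty\le1/4\qquad(\theta\in Q').\tag{8}$$

The first layer has $d+1$ groups of equal size. Group $0$ has zero weights, and group $i$ has weights $\pm d^{-1/2}$ on $x_i$ only. As the groups grow, their averages converge uniformly to $g(0),g(x_1),\dots,g(x_d)$, where
$$g(x)=\mathbb E\,\mathrm{ReLU}(\pm x/\sqrt d-b),\qquad b\sim N(0,\sigma_1^2).$$
This function is positive, even and strictly convex. Some affine function $G$ of $g$ therefore maps $[0,1]$ homeomorphically onto $[1/4,9/4]$.

The second layer imitates a positive multiple of the combinations of group averages that converge to $(1,G(x_1),\dots,G(x_d))$. Put $\psi_0=G^{-1}$ coordinatewise, and smooth the weights. Given $\delta>0$, choose the groups large and $\eta,\tau$ small. Then there is $\Lambda_\delta>0$ such that, for all small $\sigma$, (8) holds strictly with $\Lambda=\Lambda_\delta$ with probability at least $1-\delta/2$.

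For arbitrary $\sigma$ and $\Lambda$, (8) still has positive probability. Indeed, take a successful parameter value and multiply the parameters of its second layer by a large constant. Then (8) holds on a neighborhood of the result, and all parameters have positive densities.

### D.4 Counting Regions

**Lemma 11.** *Suppose the hidden layers compute $T_J\circ\dots\circ T_1\circ T_0$, where $T_0$ satisfies (8) and $T_j$ has $M_j$ branches above $2^{j-1}\Lambda$. If the output weights are independent of the hidden layers and have a density, then almost surely $R_*(K)\ge M_1\cdots M_J$.*

*Proof.* Fix $\theta^*\in Q$, and choose one branch $\psi^{(j)}$ of each $T_j$. For $(\xi_0,\dots,\xi_J)\in(Q')^{J+1}$, define
$$x=\psi_0(\xi_0),\qquad\theta_{j-1}=\psi^{(j)}(\xi_j)\ \ (1\le j\le J),\qquad\theta_J=\theta^*,$$
$$v^0=T_0(x),\qquad v^j=T_j\big(v^{j-1}_0\cdot(1,\theta_{j-1})\big).$$
By (5) and (8), $v_0^j\ge2^j\Lambda$ and $|[v^j]-\xi_j|_\infty\le1/4$. Hence
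$$(\xi_j)_j\longmapsto\big(\theta_j+\xi_j-[v^j]\big)_j$$
maps $(Q')^{J+1}$ continuously into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $[v^j]=\theta_j$ for all $j$. So $v^j=T_j(v^{j-1})$ is the true trajectory of $x$, and $[v^J]=\theta^*$. Different choices of branches give different $x$, because the branches have disjoint images. Thus every $\theta^*\in Q$ has at least $M_1\cdots M_J$ preimages in $K$.

On the closure of a cell, the last hidden layer equals $A(1,x)$ for a square matrix $A$. A singular $A$ reaches only a null set of values $\theta^*$. Choose $\theta^*$ outside these finitely many null sets. Each preimage is then determined by its matrix, since $(1,x)$ is proportional to $A^{-1}(1,\theta^*)$. So at least $M_1\cdots M_J$ distinct matrices occur. The output weights almost surely turn distinct matrices into distinct affine functions. ∎

We now compose the first two layers with independent blocks from Proposition 10, with parameters $D_1,D_2,\dots$. We use as many blocks as fit in $L$ layers. We then increase the last parameter, to at most $2D_J+4$, so that the depth is exactly $L$.

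For (a), take $D_j=D$, a large constant. Condition (8) holds at the required scale with probability $c>0$, independent of $L$. Each block succeeds with probability at least $1/2$. Therefore
$$\mathbb E\,R_*(K)\ge c\prod_j\tfrac12\big(2^{D_j/4}D_j^{-C}\big)^d\ge c'\,2^{(1/4-\varepsilon)dL}$$
if $D$ is large in terms of $d$ and $\varepsilon$. Bounded values of $L$ are covered by decreasing $c'$.

For (b), take $D_j=D+\lfloor j^{1/3}\rfloor$. The probability that any block fails is $O(\sum_jD_j^{-4})=O(1/D)$, which is at most $\delta/2$ for large $D$. The thresholds in Lemma 11 are met with
$$\Lambda=\sigma\sup_{j\ge1}2^{C(2D+2j^{1/3}+4)^2-j+1},$$
which is finite and independent of $L$. By §D.3, condition (8) has positive probability for every $\sigma$, and probability at least $1-\delta/2$ for small $\sigma$.

Finally, $J=O(L^{3/4})$ and $\max_jD_j=O(L^{1/4})$. Hence $N\le2^{O(L^{1/4})}$ and
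$$\log_2(M_1\cdots M_J)\ge dL/4-O(L^{3/4}\log L).\qquad∎$$

## E. Proof of Theorem 6

We use one distribution that acts differently at different widths. Narrow layers see only its Gaussian part, which has negative mean and creates oscillation. Wide layers also see its rare positive values, which amplify.

**The distribution and the block.** Fix $t>0$, and let $n\to\infty$. Put $a=n^{-1/10}$ and
$$w=B\omega+(1-B)\,s\,(g-a),$$
where $B\sim\mathrm{Bernoulli}(1/n)$ and $g\sim N(0,1)$ are independent. Choose $\omega,s>0$ so that $\mathbb Ew=0$ and $\mathbb Ew^2=1$. Then
$$\omega^2/n=1-O(n^{-4/5}),\qquad sa\sim n^{-1/2}.$$
Put $D=\lceil\log^2n\rceil$, $n_1=\lceil t^2/a^2\rceil$, $P=D^4$, and $n'=\lfloor n/D^3\rfloor$. The block has two inputs and layers of widths
$$n_1,\ P,\ \underbrace{n,\dots,n}_{D},\ n',\ 2.$$

Omit the biases for now, and take the input $u=(1,\theta)$ with $\theta\in Q=[1/2,2]$. With probability tending to $1$, every $B$ in the first two layers and in the last layer is zero. We may therefore set those $B$ to zero. Let $X_n(\theta)\in\mathbb R^2$ be the weighted input to the last layer, divided by $s^32^{(D+3)/2}$. This divisor tends to infinity.

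**Lemma 12.** *The process $X_n$ converges in law in $C(Q,\mathbb R^2)$ to a pair $X$ of independent centered Gaussian processes, each with covariance*
$$\Gamma(\theta,\theta')=\tfrac12|u||u'|\;\mathbb E\big[(\xi_\theta-t/\sqrt\pi)_+(\xi_{\theta'}-t/\sqrt\pi)_+\big].$$
*Here $u'=(1,\theta')$, and $\xi$ is a centered Gaussian process of variance $1$ that does not depend on $t$. Its correlations at distinct points are less than $1$. Moreover, $\mathbb E|X(\theta)-X(\theta')|^2\le C|\theta-\theta'|^2$.*

*Proof.* Up to deterministic factors, the first two layers compute
$$f_j=\big((g_j-a\mathbf 1)\cdot u\big)_+,\qquad\phi_i=\Big(n_1^{-1/2}\sum_j(g_{ij}-a)f_j\Big)_+ .$$
Given $f$, the $\phi_i$ are the positive parts of independent Gaussian processes. By the law of large numbers, their mean tends to $-t|u|/\sqrt{2\pi}$ and their covariance to $\mathbb E(g_1\cdot u)_+(g_1\cdot u')_+$. This identifies $\xi$, and gives
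$$P^{-1}\sum_i\phi_i(\theta)\phi_i(\theta')\to\Gamma(\theta,\theta')$$
in probability. The fourth moments of $\phi_i$ and of its derivative are bounded.

In what follows, norms and inner products are averages over a layer. After removing factors of $\sqrt2$, the next $D+1$ layers compute $h_{l+1}=(Wh_l)_+$ from $h_0=\phi$. Here $W$ has entries $w/\sqrt{\text{fan-in}}$. Split $W=W^\circ+W^b$ according to the two terms of $w$, and define $h^\circ_{l+1}=W^\circ h^\circ_l$ with $h_0^\circ=\phi$.

Mark all neurons of $h_0$, and pass marks along edges with $B=1$. Each layer has at most $P$ marked neurons on average. So with probability $1-O(DPa)$, no layer has more than $1/a$ of them. If one does, we set all vectors to zero from that layer on. This does not affect the limit.

For a vector $y$ determined by earlier layers, we have $\mathbb E\|Wy\|^2=\mathbb E\|y\|^2$. If $y$ is supported on marked neurons, then also
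$$\mathbb E\|W^by\|^2\le3s^2\,\mathbb E\|y\|^2,\qquad\mathbb E\|W^\circ y\|^2\le\Big(1+\frac1{na}\Big)\mathbb E\|y\|^2.$$
Thus $h_l^\circ$ and the derivative $h_l'$ have $L^2$ size $O(1)$. The error $e_l=h_l-h_l^\circ$ satisfies
$$|e_{l+1}|\le|We_l|+|W^bh_l^\circ|$$
coordinatewise, so it has $L^2$ size $O(Ds)$. The unmarked part of $h_l'$ satisfies the same inequality, with the marked part of $h_l'$ in place of $h_l^\circ$. It too has size $O(Ds)$.

Write $h,h^\circ,e$ for the vectors at step $D+1$. With probability $1-O(D/(na^2))$, no neuron has two marked parents. In that case, with $q=n'/n$,
$$\langle h^\circ(\theta),h^\circ(\theta')\rangle=\Big(\frac{\omega^2}n\Big)^{D+1}\frac1{qP}\sum_iN_i\,\phi_i(\theta)\phi_i(\theta'),$$
where $N_i$ counts the final descendants of neuron $i$. Outside the excluded events, the $N_i$ agree with independent Galton–Watson counts of mean $q$ and variance at most $q+Dq^2\le2q$. Since $qP\to\infty$, Chebyshev's inequality shows that this inner product tends to $\Gamma(\theta,\theta')$ in probability. So does $\langle h(\theta),h(\theta')\rangle$.

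Each coordinate of $X_n$ is $(n')^{-1/2}\sum_j(g_j-a)h_j$, with fresh Gaussians $g_j$. The term containing $a$ has size at most
$$\sqrt a\,\|h^\circ\|+a\sqrt{n'}\,\|e\|.$$
This tends to zero in $L^2$, because $a\sqrt{n'}\,Ds=O(D^{-1/2})$. The finite-dimensional distributions therefore converge.

The same estimate, applied to the marked and unmarked parts of $h'$, gives $\mathbb E|X_n'(\theta)|^2=O(1)$. Bounded sets of $H^1(Q)$ are precompact in $C(Q)$, so the laws are tight. The increment bound follows by Fatou's lemma. ∎

**Crossings.** Call a closed interval a *crossing* of $X=(X_0,X_1)$ if both coordinates are positive on it, and $X_1/X_0$ is below $1/2$ at one end and above $2$ at the other.

The process $X$ almost surely avoids the origin. Indeed, it is Hölder of order $2/3$ by Kolmogorov's criterion. For fixed $C$, the probability that $|X|\le C\delta^{2/3}$ somewhere on a grid of mesh $\delta$ is $O(\delta^{1/3})$. Hence $X$ has a continuous argument.

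For $\theta\ne\theta'$, the variable $\bar\xi=(\xi_\theta+\xi_{\theta'})/2$ has variance less than $1$, and
$$(\xi_\theta-\tau)_+(\xi_{\theta'}-\tau)_+\le(\bar\xi-\tau)_+^2.$$
Comparing Gaussian tails shows that the correlation between $X(\theta)$ and $X(\theta')$ tends to zero as $t\to\infty$.

Fix 100 disjoint closed intervals in $Q$. Choose $t$ so that, for each of them, the values of $X$ at the two ends form an obtuse angle with probability at least $1/3$. On that event, the argument of $X$ sweeps an angle of at least $\pi/2$. The law of $X$ is invariant under rotations, and
$$\frac{\pi/2-\big(\arctan\frac94-\arctan\frac14\big)}{2\pi}>\frac1{10}.$$
So each interval contains a crossing with probability at least $1/30$. For some $\varepsilon>0$, the expected number of intervals containing a crossing on which $X_0>\varepsilon$ therefore exceeds $3$.

This condition is open in $C(Q,\mathbb R^2)$. By Lemma 12, the corresponding expectation for the block exceeds $2$ when $n$ is large. Fix such an $n$ with $\varepsilon s^32^{(D+3)/2}>2$. Let $\mu$ be the law of $(w+\tau g')/\sqrt{1+\tau^2}$, where $g'$ is an independent standard Gaussian and $\tau$ is small enough that the expectation still exceeds $2$.

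**Iteration.** Restore the biases, and call the resulting block $T$. As $u_0\to\infty$, $T(u)/u_0$ converges uniformly on $[u]\in Q$ to the map without biases. Let $M$ count those of the 100 intervals that contain a closed subinterval $E$ with the following properties, for all $u$ with $u_0\ge\Lambda$ and $[u]\in E$:

- $T(u)_0\ge u_0$;
- $[T(u)]<1/2$ when $[u]$ is one endpoint of $E$, and $[T(u)]>2$ when it is the other.

For large $\Lambda$ we have $\mathbb EM>1$.

With probability $c>0$, a first layer of width $2$ maps some subinterval of $[0,1]$ to a path of scale at least $\Lambda$ along which $[u]$ covers $Q$. By the intermediate value theorem, a block turns each such path into $M$ such paths, with disjoint parameter intervals.

After $J$ independent blocks, every $\theta^*\in Q$ therefore has at least $M_1\cdots M_J$ preimages, where the $M_j$ are independent copies of $M$. The last paragraph of the proof of Lemma 11 now gives
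$$\mathbb E\,R_*([0,1])\ge c\,(\mathbb EM)^J\qquad\text{for }L=1+J(D+4).\qquad∎$$
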